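\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{algorithm,algorithmic,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\def\F{\mathbb{F}}
\def\w{\mathbf{w}}
\def\bv{\mathbf{v}}
\def\z{\mathbf{z}}
\def\x{\mathbf{x}}
\def\one{\mathbf{1}}
\def\bmu{\boldsymbol{\mu}}
\DeclareMathOperator{\MMD}{MMD}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\polylog}{polylog}

\title{No Approximation Scheme for Prototype Selection with the Gaussian Kernel, via a PCP on the Hypercube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that selecting $m$ non-negatively weighted prototypes under the Gaussian-kernel maximum mean discrepancy (MMD) objective has no polynomial or quasi-polynomial time approximation scheme, unless NP has quasi-polynomial time algorithms. The bound has the right order at every level of conditioning. When the kernel matrix has condition number $\kappa$, the streaming algorithm ProtoBasic of Gurumoorthy and Dhurandhar loses at most a fraction $1-1/\kappa$ of the optimum. We show that, for every $\kappa>1$, every efficient algorithm must lose an absolute constant times this fraction, even offline. For equally weighted prototypes, the best achievable approximation factor for the squared MMD is $\kappa^{\Theta(1)}$. The usual reductions do not apply, because a well-conditioned Gaussian kernel matrix cannot contain a large sparse expander. We therefore prove a PCP theorem with a constant gap whose constraint graph is the Boolean hypercube, which may be of independent interest. A tensor power construction then turns its instances into Gaussian kernel matrices.
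\end{abstract}

\section{Introduction}

Prototypes summarize a dataset by a few of its own points, each with a non-negative weight that indicates its importance. A standard criterion for choosing them is the maximum mean discrepancy (MMD) between the prototypes and the data under a Gaussian kernel \cite{kim,proto,stream}. This amounts to maximizing a concave quadratic over sparse non-negative vectors. Gurumoorthy and Dhurandhar \cite{stream} proved that a very simple streaming rule, ProtoBasic, attains a fraction $1/\kappa$ of the optimum, where $\kappa$ is the condition number of the kernel matrix. The rule keeps the $m$ points with the largest gradient at zero and ignores all interactions between them. One might hope that an algorithm with random access to the data, free to exploit its Euclidean geometry, could come arbitrarily close to the optimum.

In this paper we show that it cannot. Unless NP has quasi-polynomial time algorithms, the best ratio achievable on instances with condition number at most $\kappa$ is
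\[
1-\Theta(1-1/\kappa)\qquad\text{for every }\kappa>1,
\]
with absolute implied constants (Theorem~\ref{thm:main}). The worst case loss of ProtoBasic is thus optimal up to a constant factor, on the objective used in its own experiments. The hard instances are binary vectors of dimension at most $\log_2^2 n$, and the dataset is its own target. The same construction shows that for equally weighted prototypes the best approximation factor for the squared MMD is $\kappa^{\Theta(1)}$ (Theorem~\ref{thm:equal}).

The difficulty is geometric. A reduction would normally place two points close together when they share a constraint. If the constraint graph is an expander, as in standard probabilistically checkable proofs (PCPs), this forces almost all pairs of points to be close. The objective sums over all pairs, so the constraints are drowned out. We get around this in two steps.

The first is a PCP whose constraint graph is the Boolean hypercube (Theorem~\ref{thm:pcp}). It has perfect completeness and soundness $79/80$. A cheating prover can afford to cut the hypercube into exponentially many pieces and label them independently, so no global proof can be decoded. We decode a proof from a single piece instead, using a low-degree test that works on subsets of vanishing density.

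The second step passes from this PCP to a bounded-degree graph and takes a large Cartesian power of it. The power has the same maximum cut value, but each edge needs only a tiny kernel value. This leaves enough room to suppress the unwanted interactions.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$, $\one$ for the all-ones vector and $\one_S$ for the indicator of $S$. Matrix norms are spectral norms. QP is the class of problems decidable in time $2^{\polylog N}$ on inputs of size $N$.

\begin{definition}[Gaussian kernel matrix]
For distinct points $\x_1,\dots,\x_n$ and $\theta\in(0,1)$, let $K_{ij}=\theta^{\|\x_i-\x_j\|^2/2}$. This is the Gaussian kernel of width $\sigma$ when $\theta=e^{-1/\sigma^2}$. Its condition number is $\lambda_{\max}(K)/\lambda_{\min}(K)$.
\end{definition}

For a quadratic with Hessian $-K$, the restricted strong concavity (RSC) and restricted smoothness (RSM) parameters at every sparsity level lie between these two eigenvalues. Our lower bounds therefore also hold for restricted condition numbers.

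\begin{definition}[Hypercube CSP]
A hypercube CSP of dimension $d$ asks for a label, a bit string of fixed length, at each vertex of $\{0,1\}^d$. Each edge of the hypercube carries a constraint on its two labels, given by a Boolean circuit.
\end{definition}

\begin{definition}[Local graph]
A simple graph $G=(V,E)$ is $(d,B)$-local if it comes with a map $\pi:V\to\{0,1\}^d$ that is at most $B$-to-one and sends adjacent vertices to points at Hamming distance at most $1$. We call $\pi(v)$ the location of $v$.
\end{definition}

We use four standard results.
\begin{itemize}
\item[(F1)] A subset $C$ of a hypercube spans at most $\frac12|C|\log_2|C|$ edges \cite{harper}.
\item[(F2)] A polynomial $P$ over a field that vanishes on $\{0,1\}^M$ equals $\sum_j(z_j^2-z_j)u_j$ for polynomials $u_j$ of degree at most $\deg P$ \cite{alon}.
\item[(F3)] For every $\delta>0$ there are $\rho>0$ and a polynomial time algorithm that turns a circuit into a 3CNF formula, on the inputs of the circuit and auxiliary variables, with two properties. Every accepted input extends to a satisfying assignment. If an input is at relative distance at least $\delta$ from every accepted input, then each of its extensions violates at least a fraction $\rho$ of the clauses \cite{bghsv,dr,dinur}.
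\item[(F4)] Binary linear codes of constant rate and constant relative distance can be constructed in polynomial time \cite{justesen}. So can bounded-degree multigraphs of every size in which each set $S$ of at most half the vertices has at least $|S|$ outgoing edges \cite{hlw,dinur}.
\end{itemize}

\section{Problem Statement}

Given $n$ points with Gaussian kernel matrix $K$ and a budget $m$, let $\bmu=K\one/n$. The prototype selection problem of \cite{proto,stream} is
\begin{equation}\label{eq:l}
\text{Maximize } l(\w)=\w^T\bmu-\tfrac12\w^TK\w\quad\text{s.t. }\|\w\|_0\le m\text{ and }\w\ge0.
\end{equation}
The squared MMD between the weighted prototypes and the data is
\begin{equation}\label{eq:mmd}
\MMD^2(\w)=(\w-\one/n)^TK(\w-\one/n)=2l(\one/n)-2l(\w).
\end{equation}
In the equally weighted problem \cite{kim}, one minimizes $\MMD^2(\one_S/m)$ over sets $S$ of size $m$.

Suppose that $K$ has condition number at most $\kappa$. ProtoBasic approximates (\ref{eq:l}) within $1/\kappa$ \cite[Theorem 5.3]{stream}; that paper writes $\kappa$ for the reciprocal quantity. In the equally weighted problem every set is within a factor $\kappa$ of the best one, because $\|\one_S/m-\one/n\|$ does not depend on $S$. We ask how far an efficient algorithm can improve on these two bounds.

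\section{Related Work}

Approximation guarantees for (\ref{eq:l}) have been obtained through weak submodularity and the RSC and RSM parameters \cite{daskempe,weaksub,proto,weakstream,stream}. Another line of work bounds the MMD of a summary in absolute terms, by greedy selection, thinning or positive quadrature \cite{cortes,pronzato,kt,lowrank,hol,nsu}. Those bounds do not compare with the best summary of the given dataset. On the negative side, finding an exactly optimal kernel coreset is NP-hard \cite{joshi}, and sparse regression is hard to approximate for unrestricted design matrices \cite{fkt}. We know of no earlier hardness of approximation for (\ref{eq:l}).

The PCP theorem is due to \cite{as,almss}. A PCP can be routed onto a de Bruijn graph, but routing dilutes the gap by a logarithmic factor \cite{ps,dm}. Bafna, Minzer and Vyas \cite{bmv} keep a constant gap by fault-tolerant routing on high dimensional expanders. That approach needs most of the network to stay connected under a constant fraction of edge faults, which fails in the hypercube.

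Our construction borrows several ideas. Axis-parallel low-degree tests go back to \cite{bfl}, and certificates of the form (F2) appear in the PCPs of \cite{bs}. Lemma~\ref{lem:glue} adapts the consistency argument of Raz and Safra \cite{rs}, which Chiesa, Manohar and Shinkar \cite{cms} carried over to axis-parallel hyperplanes. Those tests find agreement on a noticeable fraction of the domain, which need not exist in our setting. Lemma~\ref{lem:cut} uses standard composition \cite{dinur} and degree reduction \cite{py}, while keeping track of locations.

\section{Methods and Results}

We give two reductions. CubeCheck turns a 3-colouring instance into a hypercube CSP. GaussLift turns a local Max-Cut instance into a dataset. The arguments are sketched here and proved in full in Appendix~\ref{sec:proofs}.

\subsection{Algorithmic Description for CubeCheck}

Let $\Gamma$ be a graph whose 3-colourability is to be decided. After adding isolated vertices, its vertex set is $\{0,1\}^s$ with $s$ larger than an absolute constant. Put
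\[
N=2^s,\qquad M=2s,\qquad \Delta=3M,\qquad b=M^2,\qquad q=2^b .
\]
Let $\F=\F_p$ for a prime $p\in(q,2q]$, and let $H=\{0,\dots,q-1\}\subset\F$. Write $z=(x,y)\in\F^s\times\F^s$, and let $e(x,y)$ be the multilinear extension of the adjacency matrix of $\Gamma$. Consider the following system in an unknown polynomial map $U=(g_1,g_2,(u_j),(u'_j),(u''_j))$ on $\F^M$:
\begin{equation}\label{eq:sys}
\begin{aligned}
g_1(g_1-1)(g_1-2)&=\textstyle\sum_{j\le M}(z_j^2-z_j)\,u_j,\\
e\cdot\big((g_1-g_2)^2-1\big)\big((g_1-g_2)^2-4\big)&=\textstyle\sum_{j\le M}(z_j^2-z_j)\,u'_j,\\
g_1-g_2&=\textstyle\sum_{j\le s}(x_j-y_j)\,u''_j,\\
\partial g_1/\partial y_j=\partial g_2/\partial x_j&=0\qquad(j\le s).
\end{aligned}
\end{equation}
Each equation involves only the value and the first derivatives of $U$ at one point. The verifier will therefore never need to compare distant places.

Let $d=2Mb$. We read a vertex of $\{0,1\}^d$ as $2M$ blocks of $b$ bits, that is, as a point $t\in H^{2M}$. It represents the point
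\[
X(t)=\sum_{i=1}^{2M}t_i\xi_i\in\F^M,\qquad \xi_i=(1,i,\dots,i^{M-1}).
\]
Any $M$ of the Vandermonde vectors $\xi_i$ form a basis, so half of the blocks can be lost without harm.

For $S\subseteq[2M]$, let $t+\F^S$ be the flat obtained by freeing the coordinates in $S$. A \emph{chart} on this flat is a polynomial map in those coordinates, with as many components as $U$ and degree at most $\Delta$ in each variable. Algorithm~\ref{alg:cube} asks each vertex for charts on the axis-parallel lines and planes through it.

\begin{algorithm}[t]
\caption{CubeCheck}\label{alg:cube}
\begin{algorithmic}
\STATE \textbf{Input:} graph $\Gamma$
\STATE A label at $t$ is a matrix $J_t$ and a chart $P_t^S$ on $t+\F^S$ for each $|S|\le2$.
\STATE The label is \emph{admissible} if:
\STATE \quad (a) $P_t^S$ restricts to $P_t^{S'}$ whenever $S'\subset S$;
\STATE \quad (b) the derivative of $P_t^{\{i\}}$ at $t$ is $J_t\xi_i$, for every $i$;
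\STATE \quad (c) (\ref{eq:sys}) holds at $z=X(t)$, with value $P_t^{\emptyset}$ and Jacobian $J_t$ for $U$.
\FOR{each hypercube edge $\{t,t'\}$, flipping a bit of block $i$}
\STATE Require both labels to be admissible and $P_t^S=P_{t'}^S$ whenever $i\in S$.
\ENDFOR
\RETURN the resulting hypercube CSP
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}

\begin{lemma}\label{lem:alg}
If $\Gamma$ is 3-colourable, then (\ref{eq:sys}) has a solution of total degree at most $\Delta$. If (\ref{eq:sys}) has a solution of total degree less than $p$, then $\Gamma$ is 3-colourable.
\end{lemma}
\begin{proof}[Proof Sketch]
The last two lines force $g_1=g(x)$ and $g_2=g(y)$ for a single $g$. The first two say that $g$ is a proper colouring.
\end{proof}

The next definition describes what survives of the hypercube once the violated edges are removed.

\begin{definition}[Webs and atlases]
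Let $I$ be a set of directions. A \emph{web} is a non-empty set $\Omega\subseteq H^I$ together with, for each $i\in I$, a partition of $\Omega$ into \emph{$i$-threads}, each contained in a line parallel to axis $i$. It is \emph{$Q$-thick} if every thread has at least $Q$ points. A \emph{subweb} is a non-empty subset with the induced partitions. An \emph{$r$-atlas} gives a chart $P_t^S$ on $t+\F^S$ for each $t\in\Omega$ and $S\subseteq I$ with $|S|\le r$, such that
\begin{itemize}
\item[(i)] $P_t^S$ restricts to $P_t^{S'}$ whenever $S'\subset S$, and
\item[(ii)] $P_t^S$ is the same for all $t$ in an $i$-thread whenever $i\in S$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:web}
(a) A web $\Omega$ with at most $\nu$ threads in total has a $|\Omega|/\nu$-thick subweb. (b) A polynomial of degree less than $Q$ in each variable that vanishes on a $Q$-thick web is zero.
\end{lemma}
\begin{proof}[Proof Sketch]
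For (a), repeatedly delete short threads. For (b), induct on the number of variables.
\end{proof}

\begin{lemma}[Gluing]\label{lem:glue}
Let $|I|=M$, $2\le r<M$, $Q\ge4(\Delta+1)$ and
\begin{equation}\label{eq:thick}
2^MM^2\cdot16(\Delta+1)^2\,q^8/Q^9\le\tfrac12 .
\end{equation}
Then every $r$-atlas on a $Q$-thick web extends to an $(r+1)$-atlas on a $Q/(2M)$-thick subweb.
\end{lemma}
\begin{proof}[Proof Sketch]
A thick web may be extremely sparse in $H^I$, but it is fairly dense in each axis-parallel three-dimensional flat that it meets. Counting inside these flats shows that the charts along two crossing threads almost always agree. They can then be interpolated to a chart of one more dimension. The exponents in (\ref{eq:thick}) do not depend on $r$, so the step can be repeated.
\end{proof}

\begin{theorem}[A PCP on the hypercube]\label{thm:pcp}
CubeCheck runs in time $2^{O(\log^3N)}$ and produces a hypercube CSP of dimension $O(\log^3N)$, with labels and circuits of size $\polylog N$. If $\Gamma$ is 3-colourable, some labelling satisfies every edge. Otherwise every labelling satisfies less than a fraction $79/80$ of the edges.
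\end{theorem}
\begin{proof}[Proof Sketch]
By (F1), a good labelling yields a thick web with a 2-atlas on some $M$ of the $2M$ directions. Lemma~\ref{lem:glue} grows it into a single polynomial map, which solves (\ref{eq:sys}) by Lemma~\ref{lem:web}(b).
\end{proof}

For a graph with degree bound $k$, write $\cut(S)=|E(S,V\setminus S)|/(k|V|)$.

\begin{lemma}[Local Max-Cut]\label{lem:cut}
There are absolute constants $k\ge2$ and $\epsilon\in(0,1)$ such that the following can be computed from $\Gamma$ in time $2^{O(\log^3N)}$: a $(d,B)$-local graph $G$ of maximum degree at most $k$, with $d,B\le\polylog N$, and a number $c\in[0,\frac12]$. If $\Gamma$ is 3-colourable, then $\cut(S)\ge c$ for some $S$ with $|S|=|V|/2$. Otherwise $\cut(S)\le c-\epsilon$ for every $S$.
\end{lemma}
\begin{proof}[Proof Sketch]
Apply (F3) to each edge constraint, followed by the usual gadgets. The global reference vertex of those gadgets is replaced by a separate reference bit for each hypercube edge.
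\end{proof}

\subsection{Expanders and Gaussian Kernel Matrices}

The following lemma explains why we did not start from an arbitrary hard Max-Cut instance. It is the familiar obstruction to embedding expanders in Hilbert space \cite{llr}.

\begin{lemma}\label{lem:exp}
Let $K$ be a Gaussian kernel matrix with condition number at most $\kappa$. Suppose that a regular graph on $n'$ of the points has normalized spectral gap $\lambda>0$, and that $K_{ij}\ge\zeta$ on its edges. Then $n'\le\kappa\,\zeta^{-1/\lambda}$.
\end{lemma}
\begin{proof}[Proof Sketch]
The spectral gap bounds the average squared distance, so the average kernel entry is at least $\zeta^{1/\lambda}$.
\end{proof}

For the edges of a bounded-degree graph to influence (\ref{eq:l}) by a constant factor, a direct encoding needs constant $\zeta$. It can then accommodate only expanders of constant size.

\subsection{Algorithmic Description for GaussLift}

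Algorithm~\ref{alg:lift} first embeds $G$ so that all edges have the same length and all other pairs are farther apart. With a narrow kernel the edges then dominate, but their kernel values are tiny. The algorithm restores their total weight by concatenating $T$ copies of the embedding. The Gaussian kernel is multiplicative under concatenation, so the kernel matrix of the output is a tensor power.

\begin{algorithm}[t]
\caption{GaussLift}\label{alg:lift}
\begin{algorithmic}
\STATE \textbf{Input:} $(d,B)$-local graph $G$ with degree bound $k\ge2$; $a\le1/60$ with $1/a$ an integer
\STATE Let $h(u,v)$ be the Hamming distance between $\pi(u)$ and $\pi(v)$, and let $R=2k$.
\STATE For each edge $uv$, create $1+h(u,v)$ tokens held by both $u$ and $v$.
\STATE Give each vertex private tokens until it holds exactly $R$.
\STATE Place each token at the location of one of its holders.
\STATE Colour the tokens greedily, so that tokens within distance $2R+2$ differ in colour.
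\STATE Let $\phi(v)=(\pi(v),\pi(v),\text{indicator of the colours held by }v)\in\{0,1\}^{d'}$.
\STATE Set $\theta=a/(3kBd'^2)$ and $T=a/(k\theta^{R-1})$.
\RETURN $\theta$ and the $n=|V|^T$ points $(\phi(v_1),\dots,\phi(v_T))$, $v\in V^T$
\end{algorithmic}
\end{algorithm}

Let $A$ be the adjacency matrix of $G$ divided by $k$. Define
\[
\bar A=\frac1T\sum_{j=1}^TI^{\otimes(j-1)}\otimes A\otimes I^{\otimes(T-j)},
\]
the normalized adjacency matrix of the $T$-th Cartesian power of $G$. Here $I$ is the identity matrix.

\begin{lemma}\label{lem:lift}
In GaussLift, $T$ is an integer with $\max(a^{-2},d')\le T\le(kBd/a)^{O(k^2)}$. The kernel matrix $K$ of the output is rational, and $W=K-I$ satisfies
\[
\|W-a\bar A\|\le5a^2\qquad\text{and}\qquad\|W\|\le2a .
\]
\end{lemma}
\begin{proof}[Proof Sketch]
Locality bounds the number of vertices at each distance. Hence the kernel matrix of $\phi$ is $I+(a/T)A$, up to an error of norm $a^2/T$. Now expand its $T$-th tensor power.
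\end{proof}

\subsection{Impossibility Results}

Put $\beta=\epsilon^2/150$, an absolute constant.

\begin{theorem}[Weighted prototypes]\label{thm:main}
Fix $\kappa>1$. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no quasi-polynomial time algorithm approximates (\ref{eq:l}) within
\[
1-\beta\,(1-1/\kappa),
\]
even for binary points of dimension at most $\log_2^2n$ whose Gaussian kernel matrix has condition number at most $\kappa$. On the same instances, the minimum of $\MMD^2(\w)$ over the feasible set of (\ref{eq:l}) cannot be approximated within $1+\beta(1-1/\kappa)$. Both claims remain true if negative weights are allowed.
\end{theorem}
\begin{proof}[Proof Sketch]
Take $a$ proportional to $1-1/\kappa$ and $m=n/2$. Up to terms of order $a^2$, the normalized value of a support of size $m$ is a fixed quantity plus $a$ times its cut value in the Cartesian power. The power has the same maximum cut value as $G$.
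\end{proof}

The choice $m=n/2$ is a convenience. The claim for (\ref{eq:l}) also holds with $m\le n^{0.01}$, for points that need not be binary (see the end of Appendix~\ref{sec:mainproof}).

\begin{theorem}[Equally weighted prototypes]\label{thm:equal}
Fix $\kappa>1$. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no quasi-polynomial time algorithm approximates $\min_{|S|=m}\MMD^2(\one_S/m)$ within $\kappa^{\beta}$, even on the class of instances in Theorem~\ref{thm:main}.
\end{theorem}
\begin{proof}[Proof Sketch]
A further tensor power raises the gap and the condition number to the same exponent.
\end{proof}

\section{Discussion}

Gaussian prototype selection has no approximation scheme unless $\mathrm{NP}\subseteq\mathrm{QP}$, and this remains true under arbitrarily strong RSC and RSM assumptions. In the worst case, moving from ProtoBasic to any efficient offline algorithm reduces the loss by at most a constant factor.

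Two gaps remain. The constant $\beta$ is very small, and we have not determined the exact approximation threshold. Also, our reduction has quasi-polynomial size, so it does not give hardness under $\mathrm{P}\ne\mathrm{NP}$ alone. Obtaining that by our route would need polynomial-size versions of both CubeCheck and GaussLift. It would also be interesting to know whether the soundness in Theorem~\ref{thm:pcp} can be made arbitrarily small.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:alg}}

Given a proper colouring with colours $0,1,2$, let $g$ be its multilinear extension. Put $g_1=g(x)$ and $g_2=g(y)$, so that the last line of (\ref{eq:sys}) holds. The first two left-hand sides vanish on $\{0,1\}^M$ and have degree at most $M+4s=\Delta$, so (F2) supplies $u_j$ and $u_j'$. Changing $x$ into $y$ one coordinate at a time supplies $u''_j$.

Conversely, take a solution of degree less than $p$. By the last line, $g_1$ depends only on $x$ and $g_2$ only on $y$. Setting $x=y$ in the third line shows that they are the same polynomial $g$. By the first line, $g$ maps $\{0,1\}^s$ into $\{0,1,2\}$. If $g(x)=g(y)$ on an edge of $\Gamma$, the second line would read $4=0$. So $g$ is a proper colouring.\qed

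\subsection{Proof of Lemma \ref{lem:web}}

(a) While some thread has at least one but fewer than $|\Omega|/\nu$ remaining points, delete those points. Each thread is treated at most once, so fewer than $|\Omega|$ points are deleted.

(b) With no variables the claim holds because a web is non-empty. Otherwise fix an $i$-thread. It meets at least $Q$ hyperplanes on which coordinate $i$ is constant. On each of them the web induces a $Q$-thick web in the other directions, so by induction the polynomial restricts to zero. Its degree in variable $i$ is less than $Q$, so it is zero.\qed

\subsection{Proof of Lemma \ref{lem:glue}}

We repeatedly use univariate interpolation in the following form. If charts are given on $\Delta+1$ hyperplanes of a flat, obtained by fixing one coordinate to distinct values, then exactly one chart on the flat restricts to all of them.

Write $\Lambda_i(t)$ for the $i$-thread through $t$, and $S-i$ for $S\setminus\{i\}$. Fix $S\subseteq I$ with $|S|=r+1$. For $i\in S$, say that a chart $\Pi$ on $t+\F^S$ \emph{fits} $\Lambda_i(t)$ if it restricts to $P_{t'}^{S-i}$ for at least a fraction $7/8$ of the points $t'\in\Lambda_i(t)$. Two charts that fit the same thread agree on at least $3Q/4\ge\Delta+1$ parallel hyperplanes. So at most one chart fits a thread.

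\paragraph{Step 1: conflicts are rare.}
Fix distinct $i,j\in S$. A \emph{conflict at $t$} is a pair $(t',t'')\in\Lambda_i(t)\times\Lambda_j(t)$ such that $P_{t'}^{S-i}$ and $P_{t''}^{S-j}$ differ on the intersection of their domains. Put $\eta=1/(16(\Delta+1))$. Call $t$ \emph{bad} for $(S,i,j)$ if more than a fraction $\eta$ of its pairs are conflicts.

Since $|S|\ge3$, we can pick a third direction $h\in S$. Let $\Omega'$ be a non-empty intersection of $\Omega$ with a flat in the directions $i,j,h$. Threads in these three directions stay in the flat. Following an $i$-thread, then $j$-threads, then $h$-threads reaches distinct points, so
\[
Q^3\le|\Omega'|\le q^3.
\]
The chart $P_{t'}^{S-i}$ is constant along $j$-threads and $h$-threads, so each of its values is taken at no fewer than $Q^2$ points $t'\in\Omega'$. It therefore takes at most $q^3/Q^2$ values on $\Omega'$, where a value includes its domain. The same holds for $P_{t''}^{S-j}$.

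Let $(t',t'')$ be a conflict at $t\in\Omega'$. By (ii), $P_{t'}^{S-h}=P_t^{S-h}=P_{t''}^{S-h}$. By (i), both $P_{t'}^{S-i}$ and $P_{t''}^{S-j}$ agree with this chart wherever coordinate $h$ equals $t_h$. Their difference on the common domain is thus a non-zero chart that vanishes on the slice at $t_h$. For a given pair of charts, at most $\Delta$ values of $t_h$ have this property.

The triple $(t,t',t'')$ is determined by the two charts together with $t_h$, $t_i$ and $t_j$. Hence the total number of conflicts at points of $\Omega'$ is at most
\[
(q^3/Q^2)^2\cdot\Delta\cdot q^2=\Delta q^8/Q^4 .
\]
Each bad point has more than $\eta Q^2$ conflicts, and $|\Omega'|\ge Q^3$. So at most a fraction $\Delta q^8/(\eta Q^9)$ of $\Omega'$ is bad. The sets $\Omega'$ partition $\Omega$, so the same bound holds for $\Omega$.

\paragraph{Step 2: few conflicts give a common chart.}
Suppose that $t$ is not bad for $(S,i,j)$. We show that one chart fits both $\Lambda_i(t)$ and $\Lambda_j(t)$.

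By Markov's inequality, at least half of the points $t'\in\Lambda_i(t)$ conflict with at most a fraction $2\eta$ of $\Lambda_j(t)$. Choose $\Delta+1$ of them and let $\Pi$ interpolate their charts $P_{t'}^{S-i}$. At least a fraction $1-2\eta(\Delta+1)=7/8$ of the points $t''\in\Lambda_j(t)$ conflict with none of the chosen points. For each such $t''$, the chart $P_{t''}^{S-j}$ agrees with $\Pi$ on $\Delta+1$ parallel hyperplanes of its domain, and so is a restriction of $\Pi$. Thus $\Pi$ fits $\Lambda_j(t)$.

Again by Markov's inequality, at least a fraction $1-2\eta\ge7/8$ of the points $t'\in\Lambda_i(t)$ conflict with at most half of $\Lambda_j(t)$. Each of them is free of conflict with at least $3Q/8\ge\Delta+1$ points $t''$ whose charts are restrictions of $\Pi$. So $P_{t'}^{S-i}$ is a restriction of $\Pi$, and $\Pi$ fits $\Lambda_i(t)$.

\paragraph{Step 3: the new atlas.}
There are at most $2^MM^2$ triples $(S,i,j)$. By Step 1 and (\ref{eq:thick}), the set $\Omega_1$ of points that are bad for none of them has size at least $|\Omega|/2$. Let $t\in\Omega_1$ and $|S|=r+1$. By Step 2 and uniqueness, a single chart fits all the threads $\Lambda_i(t)$ with $i\in S$. Call it $P_t^S$.

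Property (ii) holds because $P_t^S$ is determined by any one of these threads. For (i), fix $i\in S$ and pick $j\in S-i$. For at least $\Delta+1$ points $t''\in\Lambda_j(t)$, the chart $P_t^S$ restricts to $P_{t''}^{S-j}$, and hence to $P_{t''}^{S-i-j}$. The chart $P_t^{S-i}=P_{t''}^{S-i}$ also restricts to $P_{t''}^{S-i-j}$. So $P_t^S$ and $P_t^{S-i}$ agree on $\Delta+1$ parallel hyperplanes of $t+\F^{S-i}$, and therefore on all of it.

Finally, $\Omega_1$ has at most $M|\Omega|/Q$ threads. By Lemma~\ref{lem:web}(a) it has a $Q/(2M)$-thick subweb.\qed

\subsection{Proof of Theorem \ref{thm:pcp}}

\paragraph{Size.}
We have $d=2M^3$, and a label has $O(M^7)$ bits. The reduction finds $p$ by exhaustive search. It computes $e(X(t))$ for every $t$ and builds this value into the circuits at $t$. Each circuit then has size polynomial in $M$.

\paragraph{Completeness.}
Take $U$ from Lemma~\ref{lem:alg}. Let $P_t^S$ be the restriction of $U\circ X$ to $t+\F^S$, and let $J_t$ be the Jacobian of $U$ at $X(t)$. All constraints hold.

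\paragraph{Soundness.}
Suppose that a labelling satisfies at least $79/80$ of the edges. Let $C_i(t)$ be the component of $t$ in the graph of satisfied edges that flip a bit of block $i$. By (F1), the number of satisfied edges is at most $\frac12\sum_{t,i}\log_2|C_i(t)|$. So the non-negative quantity $b-\log_2|C_i(t)|$ has average at most $b/80$ over $(t,i)$.

Call a component \emph{long} if it has at least $q^{0.95}$ points. By Markov's inequality, $C_i(t)$ is long for at least $3/4$ of the pairs $(t,i)$. Hence at least half of the vertices have long components in at least $M$ of the $2M$ directions. By averaging, there are a set $I$ of $M$ directions and a fixing of the other coordinates for which
\[
\Omega_0=\{t\in H^I: C_i(t)\text{ is long for every }i\in I\}
\]
has at least $q^M/2^{2M+1}$ points.

Make $\Omega_0$ a web whose threads are its non-empty intersections with these components. There are at most $Mq^M/q^{0.95}$ threads. Each point of $\Omega_0$ lies on a satisfied edge, so its label is admissible. Points of one $i$-thread are joined by satisfied edges in block $i$. The labels therefore form a 2-atlas.

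By Lemma~\ref{lem:web}(a), there is a subweb of thickness $q^{0.95}/(M2^{2M+1})$. Apply Lemma~\ref{lem:glue} to it $M-2$ times. Since $q=2^{M^2}$ and $M$ is large, the thickness $Q$ always satisfies
\[
Q\ge\frac{q^{0.95}}{M2^{2M+1}(2M)^M}\ge q^{0.9}.
\]
Then $q^8/Q^9\le q^{-0.1}$, so the hypotheses of that lemma hold at every step. We obtain an $M$-atlas that extends the labels on a $q^{0.9}$-thick web.

Let $\Omega^*$ consist of all points reachable along threads from one point of this web. It is again $q^{0.9}$-thick, and by (ii) $P_t^I$ is one and the same chart $\Pi$ for all $t\in\Omega^*$. With the coordinates outside $I$ fixed, $X$ is an affine bijection from $\F^I$ to $\F^M$. Put $U=\Pi\circ X^{-1}$, a polynomial map of total degree at most $M\Delta<p$.

For $t\in\Omega^*$, the value of $U$ at $X(t)$ is $P_t^\emptyset$. By condition (b), its Jacobian there agrees with $J_t$ on the basis $(\xi_i)_{i\in I}$, and so equals $J_t$. By condition (c), $U$ satisfies (\ref{eq:sys}) at $X(t)$. After composition with $X$, each equation is a polynomial of degree at most $5M\Delta<q^{0.9}$ that vanishes on $\Omega^*$. By Lemma~\ref{lem:web}(b), the equations hold identically. By Lemma~\ref{lem:alg}, $\Gamma$ is 3-colourable.\qed

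\subsection{Proof of Lemma \ref{lem:cut}}

\paragraph{Clauses.}
Start from the CSP of Theorem~\ref{thm:pcp}. Encode a label with a code from (F4), and double the length by appending zeros. Regard this word \emph{and its complement} as encodings of the label. Encodings of different labels are at relative distance at least some constant $\delta_0>0$.

Each vertex $t$ gets a block $Y_t$ of Boolean variables, meant to hold an encoding. For each edge $\{t,t'\}$, a circuit of size $\polylog N$ checks that $Y_t$ and $Y_{t'}$ encode labels satisfying its constraint. Apply (F3) to this circuit with $\delta=\delta_0/4$, using fresh auxiliary variables. Repeat the formulas so that their numbers of clauses differ by a factor of at most $2$. Let $Z$ be the total number of clauses.

Give each edge a new variable $o$, its \emph{reference bit}. We evaluate the formula of the edge after adding $o$ modulo $2$ to all of its variables. A clause with literals $\lambda_1,\lambda_2,\lambda_3$ is then satisfied exactly when $\lambda_1,\lambda_2,\lambda_3,o$ are not all equal.

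If $\Gamma$ is 3-colourable, all clauses can be satisfied with every $o=0$. Otherwise, take any assignment and decode each $Y_t$ to the label of a nearest encoding. More than $1/80$ of the edges are violated by these labels. For such an edge, $(Y_t,Y_{t'})$ is at relative distance at least $\delta_0/4$ from every accepted input. So is its complement, because the accepted inputs are closed under complementation. Whatever the reference bits are, at least $\rho Z/160$ clauses are therefore violated.

\paragraph{Equations.}
For each clause, introduce a new variable $y$ and the triples $(\lambda_1,\lambda_2,y)$ and $(\neg y,\lambda_3,o)$. Some value of $y$ makes both triples non-constant if and only if the clause is satisfied. For each triple, write the three equations modulo $2$ saying that its entries differ pairwise. A non-constant triple violates one of them and a constant triple violates three. So the least number of violated equations is $2Z$ in the colourable case, and at least $2Z+\rho Z/80$ otherwise.

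Give each occurrence of a variable its own copy. Join the copies of one variable by equality equations along a multigraph from (F4), discarding loops. Switching the minority copies to the majority value repairs at least as many equations as it breaks. So the least number of violated equations does not change.

\paragraph{The graph.}
Each equation says that two copies are equal or that they differ. Replace it by a path with new internal vertices, of length $2$ in the first case and length $3$ in the second. The result is a simple graph of bounded degree on $O(Z)$ vertices. Its least number of uncut edges equals the least number of violated equations.

Let $G$ consist of two disjoint copies of this graph. Cutting the copies in opposite ways shows that $G$ has a balanced maximum cut. The claimed gap holds with $c=(|E|-4Z)/(k|V|)$ and an absolute constant $\epsilon>0$.

Finally, locate the variables $Y_t$ at $t$, and all other variables of a hypercube edge at one of its ends. Locate copies with their variable, and the internal vertices of a path with one of its ends. Adjacent vertices are then at distance at most $1$. A location receives vertices only from its $d$ incident edges, each of which contributes $\polylog N$.\qed

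\subsection{Proof of Lemma \ref{lem:exp}}

Apply the variational definition of the spectral gap to each coordinate. It shows that the average of $\|\x_i-\x_j\|^2$ over all ordered pairs of vertices is at most $1/\lambda$ times its average over edges. By Jensen's inequality, the corresponding $n'\times n'$ submatrix of $K$ has average entry at least $\zeta^{1/\lambda}$. Thus $\lambda_{\max}(K)\ge n'\zeta^{1/\lambda}$. Since $K$ has unit diagonal, $\lambda_{\min}(K)\le1$, and so $\lambda_{\max}(K)\le\kappa$.\qed

\subsection{Proof of Lemma \ref{lem:lift}}

A vertex receives at most $2k=R$ tokens from its edges, so the construction is well defined. Each location has at most $RB$ tokens. The greedy colouring therefore gives $d\le d'\le2d+RB(d+1)^{2R+2}$. The integer $1/\theta$ is a multiple of $k/a$, and $R-1\ge3$. This gives the claims about $T$. Every $\phi(v)$ has even weight, so all squared distances are even and $K$ is rational.

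Let $u\ne v$ and $h=h(u,v)$. If $h\le2R$, all tokens held by $u$ or $v$ lie within distance $2R+2$ of each other, so distinct tokens have distinct colours. Then
\[
\tfrac12\|\phi(u)-\phi(v)\|^2=h+R-\#\{\text{shared tokens}\}=
\begin{cases}R-1&\text{if }uv\in E,\\ R+h&\text{otherwise.}\end{cases}
\]
If $h>2R$, the left-hand side is at least $h\ge R+h/2$.

Let $K_0$ be the kernel matrix of the points $\phi(v)$. Its entries on edges equal $\theta^{R-1}$. In each row, the remaining off-diagonal entries sum to at most
\[
\theta^RB\sum_{h=0}^d\binom dh\theta^{h/2}=\theta^RB(1+\sqrt\theta)^d\le3B\theta^R,
\]
because $\sqrt\theta\le1/d$. Since $a/T=k\theta^{R-1}$, we can write
\[
K_0=I+\frac aT(A+D),\qquad\|A\|\le1,\qquad\|D\|\le3B\theta/k\le a .
\]
Here we bounded the norm of a symmetric non-negative matrix by its largest row sum.

Squared distances add under concatenation, so $K=K_0^{\otimes T}$. In the expansion of this power, the first-order terms sum to $a\bar A$ plus a matrix of norm at most $a^2$. The higher-order terms have total norm at most
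\[
\sum_{j\ge2}\binom Tj(2a/T)^j\le e^{2a}-1-2a\le4a^2 .
\]
Hence $\|W-a\bar A\|\le5a^2$ and $\|W\|\le a+5a^2\le2a$.\qed

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:mainproof}

Run GaussLift on the graph of Lemma~\ref{lem:cut}, with
\[
\frac1a=\left\lceil\frac{60}{\epsilon(1-1/\kappa)}\right\rceil,\qquad\text{so that}\qquad
\frac{\epsilon(1-1/\kappa)}{61}\le a\le\frac{\epsilon(1-1/\kappa)}{60},
\]
and set $m=n/2$. As $T\le\polylog N$, the instance has size $2^{\polylog N}$. Its dimension is $Td'\le T^2\le\log_2^2n$. Its condition number is at most $\kappa$, because
\[
\frac{\lambda_{\min}(K)}{\lambda_{\max}(K)}\ge\frac{1-2a}{1+2a}\ge1-4a\ge\frac1\kappa .
\]

\paragraph{Cuts in the power.}
For $S\subseteq V^T$, put $\chi(S)=\one_S^T\bar A\one_{S^c}/n$. This is the average of $\cut(\cdot)$ over the restrictions of $S$ to the axis-parallel copies of $G$. If $\Gamma$ is not 3-colourable, then $\chi(S)\le c-\epsilon$ for every $S$.

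If $\Gamma$ is 3-colourable, let $S_0\subset V$ be the balanced cut from Lemma~\ref{lem:cut}. Let $S^*$ consist of the tuples with an odd number of entries in $S_0$. Every restriction of $S^*$ is $S_0$ or its complement. So $|S^*|=m$ and $\chi(S^*)\ge c$.

Let $\bar\delta=\one^TA\one/|V|\in[0,1]$. A uniformly random entry of $\bar A\one$ is an average of $T$ independent variables in $[0,1]$ with mean $\bar\delta$. By the Cauchy--Schwarz inequality, for every $S$,
\begin{equation}\label{eq:deg}
\big|\one_S^T\bar A\one-\bar\delta|S|\big|\le n/\sqrt T\le an .
\end{equation}

\paragraph{The value of a support.}
Put $F(\bv)=2n^2\,l(\bv/n)=2\bv^TK\one-\bv^TK\bv$. Then
\[
F(\one_S)=|S|+\one_S^TW\one+\one_S^TW\one_{S^c}.
\]
Lemma~\ref{lem:lift} and (\ref{eq:deg}) give
\begin{equation}\label{eq:first}
\big|F(\one_S)-(1+a\bar\delta)|S|-an\chi(S)\big|\le11a^2n .
\end{equation}
Any real vector supported on $S$ has the form $\one_S+\z$ with $\z$ supported on $S$. Using $\z^T\one_{S^c}=0$ and $K\succeq I/2$, we get
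\begin{equation}\label{eq:second}
F(\one_S+\z)-F(\one_S)=2\z^TW\one_{S^c}-\z^TK\z\le4a\sqrt n\,\|\z\|-\tfrac12\|\z\|^2\le8a^2n .
\end{equation}

\paragraph{The gap.}
Let $\Theta=(1+a\bar\delta)m+acn-11a^2n$, which lies in $[0.49n,0.52n]$. If $\Gamma$ is 3-colourable, then $F(\one_{S^*})\ge\Theta$ by (\ref{eq:first}), and these weights are non-negative. Otherwise (\ref{eq:first}) and (\ref{eq:second}) show that every real $\bv$ with $\|\bv\|_0\le m$ satisfies
\[
F(\bv)\le\Theta-a\epsilon n+30a^2n\le\Theta-a\epsilon n/2\le(1-a\epsilon/2)\,\Theta .
\]
Since $a\epsilon/2>\beta(1-1/\kappa)$, an algorithm with the stated ratio distinguishes the two cases. A quasi-polynomial running time would then place 3-colourability in QP.

By (\ref{eq:mmd}), $n^2\MMD^2(\bv/n)=\one^TK\one-F(\bv)$. Put $\Theta'=\one^TK\one-\Theta$, which lies in $(0,n]$. The minimum of this quantity is at most $\Theta'$ in the first case, and at least $\Theta'+a\epsilon n/2\ge(1+a\epsilon/2)\Theta'$ in the second. This proves the claim about the MMD.\qed

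\paragraph{Small budgets.}
Add points until there are $n_1=n^{100}$ in total, and keep $m$. Rescale $l$ using $n_1$ in place of $n$. Suppose first that all off-diagonal kernel entries involving new points were zero. Each selected new point would then add at most $1$ to $F$, while the coefficient of $|S|$ in (\ref{eq:first}) is at least $1$. Both bounds above would thus remain valid. Now place the new points at integer positions along a new axis, so far apart that those entries are at most $n_1^{-10}$. On any support the maximizer of $F$ has norm $O(\sqrt{n_1})$, so the optimum changes by $o(1)$ and the gap persists.

\subsection{Proof of Theorem \ref{thm:equal}}

Keep $a$, $K$ and $S^*$ from the previous proof. Let $\tau$ be the largest integer with $e^{5a\tau}\le\kappa$. Since $5a\le1-1/\kappa\le\ln\kappa$, we have $\tau\ge1$ and $\kappa<e^{10a\tau}$.

Take all concatenations of $\tau$ of the previous points. This gives $n'=n^\tau$ points of dimension $\tau Td'\le\log_2^2n'$, with kernel matrix $K'=K^{\otimes\tau}$. Its condition number is at most $((1+2a)/(1-2a))^\tau\le e^{5a\tau}\le\kappa$. Set $m=n'/2$. For a set $S$ of size $m$ with sign vector $\z=2\one_S-\one$,
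\[
n'\cdot\MMD^2(\one_S/m)=\z^TK'\z/n'.
\]
Note also that the sign vector $\z_0$ of any $S\subseteq V^T$ satisfies $\z_0^T\bar A\z_0/n=\bar\delta-4\chi(S)$.

If $\Gamma$ is 3-colourable, let $\z$ be the $\tau$-th tensor power of the sign vector of $S^*$. It is balanced, and Lemma~\ref{lem:lift} gives
\[
\z^TK'\z/n'\le\exp\big(\tau\,[\,a(\bar\delta-4c)+5a^2\,]\big).
\]

Otherwise, let $\z$ be any sign vector. The matrix logarithm satisfies $\ln K\succeq W-W^2\succeq a\bar A-9a^2I$. Moreover, $\ln K'$ is the sum of $\tau$ copies of $\ln K$, one acting on each factor. Fixing all factors but one restricts $\z$ to a sign vector on $V^T$. Jensen's inequality over the spectrum of $K'$ therefore gives
\[
\z^TK'\z/n'\ge\exp\big(\z^T(\ln K')\z/n'\big)\ge\exp\big(\tau\,[\,a(\bar\delta-4c+4\epsilon)-9a^2\,]\big).
\]
The two bounds differ by a factor $\exp(\tau(4a\epsilon-14a^2))\ge e^{3a\epsilon\tau}>\kappa^{0.3\epsilon}>\kappa^\beta$.\qed

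\end{document}
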